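\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\veps{\varepsilon}
\newcommand\cH{\mathcal{H}}
\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Singular values of a large auto-covariance matrix with dependent coordinates in the ultra-dimensional regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider independent centred random vectors $\veps_1,\dots,\veps_{T+s}$ in $\R^p$ with identity covariance matrix, whose coordinates may depend on each other in any way. Let $X_T$ be their sample auto-covariance matrix at a lag $s\ge1$. We first prove that, as $p\to\infty$, the singular value distribution of $\sqrt{T/p}\,X_T$ tends to the quarter law if and only if the products $|\veps_t|\,|\veps_{t+s}|$ satisfy a Lindeberg condition. Next we assume that $p/T\to0$ and that the one-dimensional marginals have uniformly bounded moments of some order $q>2$. We show that the outlying singular values are then, to first order, the numbers $\sigma+1/\sigma$, where $\sigma$ runs over the singular values above $1$ of an explicit matrix of rank $o(p)$. Under the same assumptions this gives a necessary and sufficient condition for the largest singular value to tend to $2$. The second result fails for $q=2$.
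\end{abstract}

\section{Introduction}

Let $s$ and $T$ be positive integers and let $\veps_t=(\veps_{it})_{1\le i\le p}$ be random vectors in $\R^p$. Throughout the paper we assume that
\begin{equation}\label{iso}
\veps_1,\dots,\veps_{T+s}\ \text{are independent},\qquad \E\veps_t=0,\qquad \E\veps_t\veps_t^\top=I_p .
\end{equation}
Our object is the lag-$s$ sample auto-covariance matrix
\[
X_T=\frac1T\sum_{t=1}^T\veps_{t+s}\veps_t^\top .
\]
The singular values of such matrices are used to count the factors of a high-dimensional time series \citep{LY}, so one needs to know which singular values the noise alone can produce. The coordinates of the noise are often dependent even when they are uncorrelated, for instance through a common random volatility.

Most of the literature treats independent coordinates in the Mar\v{c}enko--Pastur regime $p/T\to c>0$. There, \citet{LPY} found the limiting spectral distribution (LSD) of the singular values of $X_T$, and \citet{WY16} found the limit of the largest one. The symmetrized matrix was studied by \citet{Jin} and \citet{WJ}. For i.i.d.\ entries with infinite fourth moment, see \citet{HM}.

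Our starting point is the paper of \citet{WY15} on the \emph{ultra-dimensional regime} $p\to\infty$, $p/T\to0$. They assume that $s$ is fixed and that all the entries $\veps_{it}$ are independent. With bounded fourth moments, they prove that the singular values of $\sqrt{T/p}\,X_T$ have as LSD the quarter law
\[
G(dx)=\pi^{-1}\sqrt{4-x^2}\,\ind{0\le x\le2}\,dx .
\]
With bounded moments of order $4+\nu$, they prove that the largest singular value tends to $2$. In the same regime, LSDs for linear processes were later obtained by \citet{WAP} for symmetrized auto-covariances, and by \citet{BB} for symmetric polynomials in several auto-covariances. Both works assume innovations with independent coordinates and at least four moments.

Related results that do allow dependent coordinates are the Gaussian comparison theorems for sums of independent matrices \citep{BvH,Tr26}. Their bounds at the spectral edge contain powers of $\log p$, so they do not reach the whole regime $p/T\to0$. For sample covariance matrices of vectors with $q>2$ marginal moments, \citet{Tik} proved norm bounds without factors $\log p$, but with unspecified constants.

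We use the normalisation
\[
Y=\sqrt{\frac Tp}\,X_T=\sum_{t=1}^TZ_t,\qquad
Z_t=\frac{\veps_{t+s}\veps_t^\top}{\sqrt{pT}},\qquad
\zeta_t=\|Z_t\|=\frac{|\veps_t|\,|\veps_{t+s}|}{\sqrt{pT}} .
\]
Here $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\ip AB=\tr AB^\top$. Because $s\ge1$, the $Z_t$ are uncorrelated, and for every deterministic matrix $B$,
\begin{equation}\label{cov}
\E\ip{Z_t}B^2=\frac{\|B\|_F^2}{pT},\qquad \E\zeta_t^2=\frac pT .
\end{equation}
So $Y$ has exactly the covariance of a $p\times p$ matrix $\Gamma$ with i.i.d.\ $N(0,1/p)$ entries, whatever the dependence between the coordinates.

We strengthen both theorems of \citet{WY15}. In Section~\ref{lsd} we show that, under \eqref{iso} alone, the quarter law is \emph{equivalent} to a Lindeberg condition on the $\zeta_t$. In Section~\ref{edge} we assume in addition that $p/T\to0$ and that the one-dimensional marginals have bounded moments of an order $q>2$. We then find the first-order position of the largest singular value and of all outliers, with no further condition on the lengths $|\veps_t|$. Two Gaussian lemmas, a truncation step and the examples are treated in the appendices.

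All limits are taken as $p\to\infty$. The integers $T,s$ and the laws of the $\veps_t$ may depend on $p$, and almost sure statements hold however the samples for different $p$ are coupled. The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, and $\mu_B$ is their empirical distribution. We put $d=T/p$ and
$\cH(B)=\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$, a matrix with eigenvalues $\pm\sigma_j(B)$.

\section{Limiting spectral distribution under a Lindeberg condition}\label{lsd}

In this section we determine exactly when the quarter law holds.

\begin{theorem}\label{bulk}
Assume \eqref{iso}, with arbitrary $T=T(p)\ge1$ and $s=s(p)\ge1$. The following statements are equivalent.
\begin{itemize}
\item[(a)] For every $\delta>0$,
\[
L(\delta):=\frac1p\sum_{t=1}^T\E\big[\zeta_t^2\ind{\zeta_t>\delta}\big]\longrightarrow0 .
\]
\item[(b)] $\mu_Y$ converges weakly to $G$ almost surely.
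\item[(c)] $\mu_Y$ converges weakly to $G$ in probability.
\end{itemize}
\end{theorem}

\begin{remark}
By \eqref{cov}, $1\le\delta^2d+L(\delta)$, so (a) forces $p/T\to0$. Conversely, with $r_t=|\veps_t|^2/p$,
\[
L(\delta)=\frac1T\sum_t\E\big[r_tr_{t+s}\ind{r_tr_{t+s}>\delta^2d}\big]\le2\max_t\E\big[r_t\ind{r_t>\delta\sqrt d}\big].
\]
Hence, if the $r_t$ are uniformly integrable, the quarter law holds if and only if $p/T\to0$. This applies whenever the squares $\veps_{it}^2$ are uniformly integrable. Thus in Theorem~2.1 of \citet{WY15}, independent coordinates may be replaced by uncorrelated ones, and bounded fourth moments by uniformly integrable squares.
\end{remark}

\begin{remark}
Condition (a) involves only the lengths of the vectors. In contrast, the Mar\v{c}enko--Pastur theorem for dependent coordinates is tied to the concentration of quadratic forms \citep{Ya}. The sufficiency of (a) is a Gaussian comparison in the spirit of \citet{Ch} and \citet{BvH}. Its necessity is a matrix analogue of Feller's converse to the central limit theorem.
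\end{remark}

For $\operatorname{Im}z>0$ let $m_B=m_B(z)=(2p)^{-1}\tr(\cH(B)-z)^{-1}$, the Stieltjes transform of the symmetrization of $\mu_B$. The proof rests on three assertions, in which $C_z$ depends only on $z$:
\begin{itemize}
\item[(I)] $|\E m_Y-\E m_\Gamma|\le C_z\big(\delta+\sqrt{L(\delta)}\big)$ for every $\delta>0$;
\item[(II)] $\E|m_Y-\E m_Y|^4\le C_z\,p^{-2}$;
\item[(III)] (c) implies (a).
\end{itemize}
By the Mar\v{c}enko--Pastur theorem, $\mu_\Gamma\to G$ almost surely \citep[Chapter~3]{BS}. So under (a), Assertions (I) and (II) and the Borel--Cantelli lemma give the almost sure convergence of $m_Y(z)$ to the required limit on a countable dense set of $z$. This proves (b). Since (b) implies (c), Assertion (III) completes the proof.

\subsection{Preliminary steps}

Write $t\sim t'$ if $|t-t'|\in\{0,s\}$. Split $\{1,\dots,T\}$ into two \emph{classes} according to the parity of $\lfloor(t-1)/s\rfloor$. Within a class the pairs $\{t,t+s\}$ are disjoint, so the pairs $(\veps_t,\veps_{t+s})$ are independent.

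Let $\E_t$ integrate out $\veps_t$ only. We call $f$ \emph{degenerate at $t$} if $\E_tf=0$. Such an $f$ is orthogonal in $L^2$ to everything that does not depend on $\veps_t$. Hoeffding's projection $\Pi_t=(1-\E_t)(1-\E_{t+s})$ is an orthogonal projection in $L^2$. It fixes $Z_t$, and its values are degenerate at $t$ and at $t+s$. For a given $\delta>0$ put
\[
U_t=\Pi_t\big[Z_t\ind{\zeta_t\le\delta}\big],\qquad V_t=\Pi_t\big[Z_t\ind{\zeta_t>\delta}\big],\qquad U=\sum_tU_t,\qquad V=\sum_tV_t .
\]
Then $Y=U+V$, and terms with different indices $t$ are uncorrelated. By \eqref{cov},
\begin{gather}
\|U_t\|_F\le4\delta,\qquad \E\ip{U_t}B^2\le\frac{\|B\|_F^2}{pT},\label{U}\\
\E\|V\|_F^2\le pL(\delta)=\E\ip YV,\qquad p\ge\E\|U\|_F^2\ge p\,(1-2L(\delta)).\label{V}
\end{gather}
The resolvent identity and eigenvalue interlacing give
\begin{equation}\label{lip}
|m_B-m_{B'}|\le\frac{C_z}p\min\big\{\|B-B'\|_*,\rank(B-B')\big\}\le\frac{C_z}{\sqrt p}\|B-B'\|_F .
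\end{equation}
The next lemma is a standard form of Stein's method under local dependence; compare \citet{Ro}. It is proved in Appendix~\ref{appA}.

\begin{lemma}\label{stein}
Let $\xi_1,\dots,\xi_T$ be bounded centred random vectors in a finite-dimensional real normed space, with $\xi_t$ a function of $(\veps_t,\veps_{t+s})$. Let $N$ be a centred Gaussian vector with the covariance of $\Xi=\sum_t\xi_t$. If $F$ is of class $C^3$ and $|D^3F(x)[a,b,c]|\le\kappa\|a\|\|b\|\|c\|$ for all $x,a,b,c$, then, with an absolute constant $C$,
\[
|\E F(\Xi)-\E F(N)|\le C\kappa\sum_t\E\|\xi_t\|^3 .
\]
\end{lemma}

\subsection{Proof of Assertion (I)}

By \eqref{V} and \eqref{lip}, $\E|m_Y-m_U|\le C_z\sqrt{L(\delta)}$. The third derivative of $B\mapsto m_B$ is a sum of six normalised traces, each containing four resolvents. So Lemma~\ref{stein} applies with the Frobenius norm and $\kappa=C_z/p$. If $N$ is a centred Gaussian matrix with the covariance of $U$, then
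\[
|\E m_U-\E m_N|\le\frac{C_z}p\,4\delta\sum_t\E\|U_t\|_F^2\le4C_z\delta .
\]
By \eqref{U}, the covariance of $N$ is dominated by that of $\Gamma$. We may therefore write $\Gamma=N+N'$ with $N'$ centred, Gaussian and independent of $N$. By \eqref{V}, $\E\|N'\|_F^2\le2pL(\delta)$, and a second use of \eqref{lip} proves (I).

\subsection{Proof of Assertion (II)}

Let $w_t=\min(1,\zeta_t)$, with $Z_t=0$ and $w_t=0$ for $t\notin[1,T]$. The matrix $Y-Z_{t-s}-Z_t$ does not depend on $\veps_t$. By \eqref{lip}, its transform differs from $m_Y$ by at most $C_z(w_{t-s}+w_t)/p$. With $\mathcal F_t=\sigma(\veps_1,\dots,\veps_t)$, it follows that
\[
\big|\E(m_Y|\mathcal F_t)-\E(m_Y|\mathcal F_{t-1})\big|^2\le C_z\,p^{-2}\chi_t,
\]
where $\chi_t=\E(w_{t-s}^2+w_t^2|\mathcal F_t)+\E(w_{t-s}^2+w_t^2|\mathcal F_{t-1})$. We have $0\le\chi_t\le4$ and $\sum_t\E\chi_t\le4p$. Also $\chi_t$ depends only on $(\veps_{t-s},\veps_t)$, so $\chi_t$ and $\chi_{t'}$ are independent unless $t\sim t'$. Hence $\E(\sum_t\chi_t)^2\le16p^2+48p$, and (II) follows from Burkholder's inequality.

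\subsection{Proof of Assertion (III)}

Assume (c). Since $\rank Y\le T$ and $G$ has no atom, $T\ge p/2$ for large $p$. We use three properties of $G$: its support is $[0,2]$, its second moment is $1$, and its fourth moment is $2$. In this subsection $U_t$ and $V_t$ are defined at the fixed level $16$.

\medskip\noindent\textbf{Step 1: $L(16)\to0$.}
Obtain $\hat Y$ from $Y$ by replacing each singular value $\sigma$ by $\min(\sigma,2)$. As $\E\int x^2d\mu_Y=1$,
\[
\frac1p\E\|Y-\hat Y\|_F^2\le1-\E\int\min(x^2,4)\,d\mu_Y\longrightarrow0 .
\]
Since $Z_t$ has rank at most one, $\E\|V\|_*\le4\sum_t\E\zeta_t\ind{\zeta_t>16}\le pL(16)/4$. By \eqref{V},
\[
pL(16)=\E\ip{\hat Y}V+\E\ip{Y-\hat Y}V\le2\,\E\|V\|_*+o(p)\le\tfrac12pL(16)+o(p).
\]

\medskip\noindent\textbf{Step 2: the fourth moment of $\mu_U$ converges.}
By Step~1, \eqref{V} and \eqref{lip}, $\mu_U\to G$ in probability. By \eqref{U},
\begin{equation}\label{Ct}
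C_t:=\E U_t^\top U_t\preceq I_p/T,\qquad C_t':=\E U_tU_t^\top\preceq I_p/T .
\end{equation}
Independent centred symmetric matrices $H_t$ with $\|H_t\|\le1$ satisfy $\E\tr\exp(\sum H_t)\le\tr\exp(\sum\E H_t^2)$ \citep[Lemmas~3.4 and~6.7]{Tr12}. We apply this to $H_t=\cH(U_t)/64$ within each class, where the right side is at most $2ep$. The triangle inequality for the Schatten $6$-norm then gives $\E\int x^6d\mu_U\le C$. Therefore
\begin{equation}\label{four}
\frac1p\E\|UU^\top\|_F^2=\E\int x^4d\mu_U\longrightarrow2 .
\end{equation}

\medskip\noindent\textbf{Step 3: a lower bound for the fourth moment.}
Write $UU^\top=D_0+D_1+D_2$, where the three matrices are the sums of $U_tU_{t'}^\top$ over $t=t'$, over $|t-t'|=s$ and over $t\not\sim t'$. A term of $D_2$ is degenerate at four distinct indices, whereas a term of $D_0$ or $D_1$ depends on at most three vectors. A term of $D_1$ is degenerate at two indices at distance $2s$, and no term of $D_0$ depends on both. So $D_0,D_1,D_2$ are orthogonal in $L^2$.

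By \eqref{Ct}, \eqref{V} and Step~1,
\begin{equation}\label{main}
\sum_{t\not\sim t'}\tr C_tC_{t'}\ge\frac1p\Big(\sum_t\tr C_t\Big)^2-\frac{3p}T=p-o(p),
\end{equation}
and the same holds for the $C_t'$. The terms of $D_0$ are positive semidefinite, so their inner products are nonnegative. Hence
\[
\E\|D_0\|_F^2\ge\sum_t\E\|U_t\|^4+p-o(p).
\]
For $t\not\sim t'$, the set $\{t,t+s,t',t'+s\}$ determines $\{t,t'\}$. So $U_tU_{t'}^\top$ is orthogonal to all the terms of $D_2$ except itself and its transpose, and
\[
\E\|D_2\|_F^2=\sum_{t\not\sim t'}\Big(\tr C_tC_{t'}+\sum_{i,j,k,l}\Sigma_t(ij,kl)\,\Sigma_{t'}(kj,il)\Big),
\]
where $\Sigma_t$ is the $p^2\times p^2$ covariance matrix of the entries of $U_t$. By \eqref{U}, $\|\Sigma_t\|_F\le p\|\Sigma_t\|\le1/T$. The inner sum is thus at most $T^{-2}$ in absolute value, and \eqref{main} gives $\E\|D_2\|_F^2\ge p-o(p)$. Comparing with \eqref{four}, we obtain $\sum_t\E\|U_t\|^4=o(p)$.

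Finally, one of $\|U_t\|$ and $\|V_t\|$ is at least $\zeta_t/2$. For every $\delta>0$ this gives
\[
\zeta_t^2\ind{\zeta_t>\delta}\le4\|V_t\|_F^2+16\,\delta^{-2}\|U_t\|^4 .
\]
So $L(\delta)\le4L(16)+o(1)\to0$, which proves (III).

\section{The largest singular value and the outliers}\label{edge}

We now assume that, for some fixed $q>2$ and $K<\infty$,
\begin{equation}\label{mom}
p/T\to0,\qquad \E|\ip{\veps_t}u|^q\le K^q\quad\text{for all $p$, all $t$ and all unit vectors $u$}.
\end{equation}
From here on, constants may depend on $q$ and $K$. Take any deterministic sequence $\delta_p\to0$ with $\delta_p\ge1/\log d$, and define
\[
W=\sum_{t=1}^TZ_t\ind{\zeta_t>\delta_p},\qquad
\rho(\theta)=\begin{cases}2,&0\le\theta\le1,\\ \theta+1/\theta,&\theta>1.\end{cases}
\]

\begin{theorem}\label{top}
Under \eqref{iso} and \eqref{mom}, almost surely, $\rank W=o(p)$,
\begin{equation}\label{norm}
\|Y\|-\rho(\|W\|)\longrightarrow0,
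\end{equation}
and
\begin{equation}\label{all}
\max_{1\le j\le p}\left|\frac{\max\{\sigma_j(Y),2\}}{\rho(\sigma_j(W))}-1\right|\longrightarrow0 .
\end{equation}
In particular, $\|Y\|\to2$ if and only if $(\|W\|-1)_+\to0$. This equivalence holds both for almost sure convergence and for convergence in probability.
\end{theorem}

Much of this can be read from the lengths alone. Let $\zeta_{(1)}\ge\zeta_{(2)}\ge\cdots$ be the ordered $\zeta_t$.

\begin{corollary}\label{cor}
Assume \eqref{iso} and \eqref{mom}.
\begin{itemize}
\item[(a)] There is $c_q>0$, depending only on $q$, such that $(\zeta_{(1)}-c_q)_+\to0$ implies $\|Y\|\to2$, in either mode of convergence.
\item[(b)] If $\|Y\|\to2$ in probability, then $(\zeta_{(1)}-1)_+\to0$ in probability.
\item[(c)] If $\sum_tP(\zeta_t>\delta)=O(T^c)$ for all $\delta,c>0$, then \eqref{all} holds in probability with $\zeta_{(j)}$ in place of $\sigma_j(W)$.
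\end{itemize}
\end{corollary}

\begin{remark}\label{ex}
Let $p/T\to0$. The corollary and the following examples are proved in Appendix~\ref{appC}.
\begin{itemize}
\item[(i)] Take a fixed lag and a double array of independent standardised entries with bounded moments of order $4+\nu$. Then \eqref{mom} holds and $\zeta_{(1)}\to0$ almost surely. This recovers Theorem~3.1 of \citet{WY15}.
\item[(ii)] If the vectors in \eqref{iso} have log-concave laws, then $\|Y\|\to2$ almost surely.
\item[(iii)] Let $\veps_t=\sqrt{(1-2/\alpha)p}\;r_t\omega_t$ with $\alpha>2$. Here $\omega_t$ is uniform on the unit sphere, $P(r_t>x)=x^{-\alpha}$ for $x\ge1$, and all these variables are independent. Put
\[
\Lambda_p=\tfrac\alpha2(1-2/\alpha)^\alpha\,Td^{-\alpha/2}\log d .
\]
Then $\|Y\|\to2$ in probability if and only if $\Lambda_p\to0$. If $\Lambda_p\to\Lambda\in(0,\infty)$, then $\|Y\|$ converges in law to $\rho(\Theta)$, where $P(\Theta\le x)=\exp(-\Lambda x^{-\alpha})$. So uncorrelated coordinates with any given number of bounded moments can produce outliers. \citet{Di} found a limit of this form for Wigner matrices with tail index $4$.
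\item[(iv)] Theorem~\ref{top} is false for $q=2$. Let $\veps_t$ be uniform on the $2p$ vectors $\pm\sqrt p\,e_i$, with $s=1$ and $T=\lfloor p\log\log p\rfloor$. Then $W=0$, but $\|Y\|\to\infty$ in probability.
\end{itemize}
\end{remark}

The function $\rho$ describes the norm of a low-rank perturbation of $\Gamma$ \citep{BGN}. The main task is to show that $Y_0:=Y-W$ responds to such perturbations as $\Gamma$ does, even when they are built from the sample. Put $k=\lfloor p/\log^2d\rfloor$. Call a random $p\times p$ matrix \emph{local} if it has rank at most $k$ and is a function of $(\veps_t)_{t\in J}$ for some deterministic set $J$ with $|J|\le2k$.

\begin{proposition}\label{local}
Assume \eqref{iso} and \eqref{mom}, and let $\mathcal A_p$ be a deterministically indexed family of $e^{o(p)}$ local matrices. Then, almost surely,
\[
\max_{A\in\mathcal A_p}\big|\,\|Y_0+A\|-\rho(\|A\|)\big|\longrightarrow0 .
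\]
\end{proposition}

We begin with some consequences of \eqref{mom}. By Minkowski's inequality, $|\veps_t|$ has $L^q$ norm at most $K\sqrt p$. By independence, for deterministic unit vectors $u,v$, each of the variables
\begin{equation}\label{Lq}
\sqrt d\,\zeta_t,\qquad \sqrt T\,|Z_tv|,\qquad \sqrt T\,|Z_t^\top u|,\qquad \sqrt T\tr Z_t,\qquad \sqrt{pT}\,u^\top Z_tv
\end{equation}
has $L^q$ norm at most $K^2$. In particular,
\begin{equation}\label{pi}
P(\zeta_t>\delta_p)\le\pi_p:=K^{2q}d^{-q/2}\log^qd .
\end{equation}
Let $S_*=\{t:\zeta_t>\delta_p\}$. If $|S_*|>k$, then one class contains $n=\lceil(k+1)/2\rceil$ elements of $S_*$. For large $p$ and some $c>0$, this has probability at most $2(eT\pi_p/n)^n\le2d^{-cn}$. Since $n\log d\ge\max\{\log d,\,p/(2\log d)\}\ge\sqrt{p/2}$, these probabilities are summable. Hence
\begin{equation}\label{few}
|S_*|\le k\quad\text{for all large $p$, almost surely.}
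\end{equation}

We now deduce the theorem from the proposition.

\begin{proof}[Proof of Theorem~\ref{top}]
The bound on the rank follows from \eqref{few}. The matrices $W_S=\sum_{t\in S}Z_t$ with $|S|\le k$ are local. The logarithm of their number is at most $p\log(ed\log^2d)/\log^2d=o(p)$. As $W=W_{S_*}$, Proposition~\ref{local} and \eqref{few} give \eqref{norm}. The choice $S=\emptyset$ gives $\|Y_0\|\to2$.

We turn to \eqref{all}, which is now clear along those $p$ for which $W=0$. Otherwise, let $u$ and $v$ range over the unit vectors of the column space $\mathcal U$ and the row space $\mathcal V$ of $W$. For each fixed $\theta'>0$, almost surely,
\begin{equation}\label{rankone}
\sup_{u,v}\big|\,\|Y_0+\theta'uv^\top\|-\rho(\theta')\big|\longrightarrow0 .
\end{equation}
To see this, fix $\eta\in(0,1)$. For each $S$ with $|S|\le k$, choose $\eta$-nets of the unit spheres of the column and row spaces of $W_S$, measurably in $W_S$ and with at most $(3/\eta)^k$ points each. Apply the proposition to the resulting $e^{o(p)}$ matrices $\theta'uv^\top$ (taken to be $0$ if $W_S=0$), and let $\eta\to0$. From now on we work on the event where $\|Y_0\|\to2$ and \eqref{rankone} holds for all rational $\theta'$.

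Fix $\theta>1$ and let $R=(\rho(\theta)-\cH(Y_0))^{-1}$, with $p\times p$ blocks $R_{ab}$. For large $p$, its eigenvalues lie in a fixed compact subset of $(0,\infty)$. By Sylvester's law of inertia, for every matrix $A$,
\begin{equation}\label{inertia}
\#\{j:\sigma_j(Y_0+A)>\rho(\theta)\}=\#\{\text{eigenvalues of }R^{1/2}\cH(A)R^{1/2}\text{ above }1\}.
\end{equation}
For $A=\theta'uv^\top$, the largest eigenvalue on the right is $\theta'\psi(u,v)$, where
\[
\psi(u,v)=u^\top R_{12}v+\big(u^\top R_{11}u\cdot v^\top R_{22}v\big)^{1/2}.
\]
Using \eqref{rankone} with $\theta'$ on either side of $\theta$, we get $\psi(u,v)\to1/\theta$ uniformly. Comparing $v$ with $-v$ gives $u^\top R_{12}v\to0$ and $u^\top R_{11}u\cdot v^\top R_{22}v\to\theta^{-2}$ uniformly. So the compression $R_0$ of $R$ to $\mathcal U\oplus\mathcal V$ satisfies
\[
\|R_0-\theta^{-1}D\|\to0,\qquad D=aI_{\mathcal U}\oplus a^{-1}I_{\mathcal V},
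\]
for some $a=a_p$ bounded away from $0$ and $\infty$.

On $\mathcal U\oplus\mathcal V$ we have $D^{-1/2}\cH(W)D^{-1/2}=\cH(W)$. Hence the nonzero eigenvalues of $R^{1/2}\cH(W)R^{1/2}$ are those of
\[
R_0^{1/2}\cH(W)R_0^{1/2}=\theta^{-1}Q\,\cH(W)\,Q^\top,\qquad Q=\sqrt\theta\,R_0^{1/2}D^{-1/2}=I+o(1).
\]
By the min-max principle, the positive ones are $(1+o(1))\sigma_j(W)/\theta$, uniformly in $j$. Thus \eqref{inertia} shows that, for each $\tau>0$, all large $p$ and all $j$,
\[
\sigma_j(W)\ge\theta+\tau\ \Rightarrow\ \sigma_j(Y)>\rho(\theta),\qquad
\sigma_j(W)\le\theta-\tau\ \Rightarrow\ \sigma_j(Y)\le\rho(\theta).
\]
Letting $\theta$ run through fine finite grids of $(1,M+1]$ proves \eqref{all} for the indices with $\sigma_j(W)\le M$. For the other indices, $|\sigma_j(Y)-\sigma_j(W)|\le\|Y_0\|\le3$, so the ratio in \eqref{all} is $1+O(1/M)$. Let $M\to\infty$.
\end{proof}

To prove the proposition, we split the bilinear form on a net into small and large terms, following Kahn and Szemer\'edi \citep{FKS}. The exact constant comes from a Gaussian comparison for a smoothed maximum, as in \citet{CCK}. We need the following fact, proved in Appendix~\ref{appA}.

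\begin{lemma}\label{gauss}
If $k=o(p)$, then $\E\|\Gamma+A\|-\rho(\|A\|)\to0$ uniformly over deterministic matrices $A$ of rank at most $k$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{local}]
We may assume that $0\in\mathcal A_p$. Fix $\eta\in(0,1/4)$ and $M\ge1$. Take an $\eta$-net of the unit sphere with at most $(3/\eta)^p$ points, and let $\mathcal I$ be the set of pairs $i=(u,v)$ of its points. Thus $\log|\mathcal I|\le C_\eta p$. For a matrix $B$ and vectors $h,x\in\R^{\mathcal I}$, write
\[
[B]=(u^\top Bv)_{(u,v)\in\mathcal I},\qquad \Phi_h(x)=\max_{i\in\mathcal I}(h_i+x_i).
\]

\medskip\noindent\textbf{Step 1: truncation.}
For $i=(u,v)$ put
\[
f_{t,i}=\ip{\veps_{t+s}}u\ip{\veps_t}v,\qquad
\xi_{t,i}=\frac{\Pi_t\big[f_{t,i}\ind{|f_{t,i}|\le M}\big]}{\sqrt{pT}},\qquad \Xi=\sum_t\xi_t\in\R^{\mathcal I}.
\]
Then $\|\xi_t\|_\infty\le4M/\sqrt{pT}$. In Appendix~\ref{appB} we show that, almost surely,
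\begin{equation}\label{trunc}
\limsup_p\big\|[Y_0]-\Xi\big\|_\infty\le C_\eta M^{1-q/2}.
\end{equation}

\medskip\noindent\textbf{Step 2: Gaussian comparison.}
Let $(N,[\Gamma])$ be a centred Gaussian vector with the covariance of $(\Xi,[Y])$. This notation is consistent, since $Y$ and $\Gamma$ have the same covariance. We have
\[
[Y]_i-\Xi_i=(pT)^{-1/2}\sum_t\Pi_t\big[f_{t,i}\ind{|f_{t,i}|>M}\big],
\]
and the terms are uncorrelated. So each coordinate of $[\Gamma]-N$ has variance at most $K^{2q}M^{2-q}/p$. The Gaussian maximal inequality gives $\E\|[\Gamma]-N\|_\infty\le C_\eta M^{1-q/2}$.

Let $F(x)=\beta^{-1}\log\sum_ie^{\beta(h_i+x_i)}$ with $\beta=pd^{1/6}$. Then $0\le F-\Phi_h\le C_\eta d^{-1/6}$. Moreover, $D^3F(x)[a,b,c]$ is $\beta^2$ times the mixed central moment of $a,b,c$ under a probability measure on $\mathcal I$. So Lemma~\ref{stein} applies with the sup norm and $\kappa=8\beta^2$, and
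\[
|\E F(\Xi)-\E F(N)|\le C\beta^2TM^3(pT)^{-3/2}=CM^3d^{-1/6}.
\]
For deterministic $h$ put $\phi(h)=\E\Phi_h(\Xi)$. We have shown that
\begin{equation}\label{compare}
\limsup_p\,\sup_h\big|\phi(h)-\E\Phi_h([\Gamma])\big|\le C_\eta M^{1-q/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: concentration.}
For a matrix $A$ and $i=(u,v)$, let $h_i(A)$ be the supremum of $u'^\top Av'$ over unit vectors with $|u'-u|\le\eta$ and $|v'-v|\le\eta$. For all matrices $A$ and $B$,
\begin{equation}\label{net}
\big|\Phi_{h(A)}([B])-\|A+B\|\,\big|\le2\eta\|B\| .
\end{equation}
The vector $\Xi$ depends on at most $2T$ of the $\veps_t$. Changing one of them moves $\Xi$ by at most $16M/\sqrt{pT}$ in the sup norm. By McDiarmid's inequality, for deterministic $h$,
\begin{equation}\label{mcd}
P\big(|\Phi_h(\Xi)-\phi(h)|>x\big)\le2\exp\big(-px^2/(256M^2)\big).
\end{equation}
Given $A\in\mathcal A_p$, form $\Xi^A$ from $\Xi$ by replacing the at most $2k$ vectors that determine $A$ by independent copies. Then $\Xi^A$ has the law of $\Xi$, it is independent of $A$, and $\|\Xi^A-\Xi\|_\infty\le32kM/\sqrt{pT}\to0$. Apply \eqref{mcd} to $\Xi^A$ conditionally on $A$, and take a union bound over $\mathcal A_p$. Almost surely,
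\begin{equation}\label{conc}
\max_{A\in\mathcal A_p}\big|\Phi_{h(A)}(\Xi)-\phi(h(A))\big|\longrightarrow0 .
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
By \eqref{net} and Lemma~\ref{gauss}, $\E\Phi_{h(A)}([\Gamma])$ is within $4\eta+o(1)$ of $\rho(\|A\|)$, uniformly over deterministic $A$ of rank at most $k$. Combine this with \eqref{trunc}, \eqref{compare} and \eqref{conc}, and let $M\to\infty$. Almost surely,
\[
\limsup_p\max_{A\in\mathcal A_p}\big|\Phi_{h(A)}([Y_0])-\rho(\|A\|)\big|\le4\eta .
\]
For $A=0$, \eqref{net} now gives $\limsup\|Y_0\|\le(2+4\eta)/(1-2\eta)\le6$. By \eqref{net} again, the upper limit of the maximum in the proposition is at most $16\eta$. Let $\eta\to0$.
\end{proof}

\appendix

\section{Justification of the two Gaussian lemmas}\label{appA}

\subsection{Proof of Lemma~\ref{stein}}

Take $N$ independent of $\Xi$, and put $\Xi_\tau=\sqrt\tau\,\Xi+\sqrt{1-\tau}\,N$. With $\xi_a=0$ for $a\notin[1,T]$, let
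\[
\alpha_t=\xi_{t-s}+\xi_t+\xi_{t+s},\qquad \gamma_t=\xi_{t-2s}+\alpha_t+\xi_{t+2s}.
\]
Let $(\xi_t',\alpha_t')$ be a copy of $(\xi_t,\alpha_t)$ independent of everything else. The covariance of $\Xi$ is $\sum_t\E\,\xi_t\otimes\alpha_t$. Gaussian integration by parts therefore gives
\[
2\frac{\partial}{\partial\tau}\E F(\Xi_\tau)=\sum_t\E\Big(\tau^{-1/2}DF(\Xi_\tau)[\xi_t]-D^2F(\Xi_\tau)[\xi_t',\alpha_t']\Big).
\]
The vector $\Xi_\tau-\sqrt\tau\,\alpha_t$ is independent of $\xi_t$, so $\E DF(\Xi_\tau-\sqrt\tau\,\alpha_t)[\xi_t]=0$. By Taylor's formula, we may replace the first term in the bracket by $D^2F(\Xi_\tau)[\xi_t,\alpha_t]$, at a cost of at most $\kappa\E\|\xi_t\|\|\alpha_t\|^2$. Next, replace $\Xi_\tau$ by $\Xi_\tau-\sqrt\tau\,\gamma_t$ in both second derivatives. This costs at most $\kappa\E\|\gamma_t\|(\|\xi_t\|\|\alpha_t\|+\|\xi_t'\|\|\alpha_t'\|)$. The two expectations now cancel, because $\Xi_\tau-\sqrt\tau\,\gamma_t$ is independent of $(\xi_t,\alpha_t)$. By the inequality $3abc\le a^3+b^3+c^3$, the total cost is at most $C\kappa\sum_t\E\|\xi_t\|^3$. Integrate over $\tau\in(0,1)$.\qed

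\subsection{Proof of Lemma~\ref{gauss}}

Put $\theta=\|A\|$. The Sudakov--Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum \citep{Vi}. For unit vectors, $\|uv^\top-u'v'^\top\|_F^2\le|u-u'|^2+|v-v'|^2$. So, with independent $g,g'\sim N(0,I_p/p)$,
\[
\E\|\Gamma+A\|\le\E\sup_{|u|=|v|=1}\big(u^\top Av+\ip gu+\ip{g'}v\big).
\]
Let $Q,Q'$ be the projections on the column and row spaces of $A$, and let $a=|Qu|$, $b=|Q'v|$. Then $u^\top Av\le\theta(a^2+b^2)/2$ and $\ip gu\le\sqrt{1-a^2}+|Qg|+\big||g|-1\big|$, and likewise for $g'$. Since $\E|Qg|\le\sqrt{k/p}$, we get, uniformly in $A$,
\[
\E\|\Gamma+A\|\le\max_{0\le a\le1}\big(\theta a^2+2\sqrt{1-a^2}\big)+o(1)=\rho(\theta)+o(1).
\]

For the lower bound we may take $A$ diagonal, by orthogonal invariance. Deleting $k$ suitable rows and columns leaves $\Gamma'+\theta e_1e_1^\top$, where $\Gamma'$ is a square block of $\Gamma$ of order $p-k$. For fixed $\theta$, the norm of this matrix tends almost surely to $\rho(\theta)$ \citep[Theorem~2.8 and Section~3.1]{BGN}. Fatou's lemma gives the lower bound for fixed $\theta$. It is uniform on bounded sets, since both sides are $1$-Lipschitz in $\theta$. For large $\theta$, Jensen's inequality gives $\E\|\Gamma+A\|\ge\theta=\rho(\theta)-1/\theta$.\qed

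\section{Justification of the truncation in \eqref{trunc}}\label{appB}

From now on write $Z_t=\zeta_tx_ty_t^\top$, where $x_t=\veps_{t+s}/|\veps_{t+s}|$, $y_t=\veps_t/|\veps_t|$ and $0/0=0$. We also use the following Chernoff bound: if the $X_i$ are independent with values in $[0,1]$, then
\begin{equation}\label{chern}
P\Big(\sum X_i>2\sum\E X_i+x\Big)\le e^{-x}.
\end{equation}

\subsection{Sums over few indices}

\begin{lemma}\label{sparse}
Assume \eqref{iso}, \eqref{mom} and $T\ge p$, and let $r=(q+2)/2$. With probability at least $1-2T^{-2}$, for all sets $S$ with $|S|\le p$ and all unit vectors $u,v$,
\[
\sum_{t\in S}|u^\top Z_tv|\le C_q\max_{t\in S}\zeta_t+Cd^{1/r-1/2},
\]
where $C_q$ depends only on $q$.
\end{lemma}

The idea of shrinking a union bound by sparsification comes from \citet{Tik}. Here we sparsify with a rounded version of the matching pursuit algorithm of \citet{MZ}, applied to both arguments of the bilinear form.

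\begin{proof}
It suffices to treat the subsets of one class $\mathcal T$, with failure probability $T^{-2}$.

\medskip\noindent\textbf{Step 1: approximation.}
Given a unit vector $u$, put $u_0=0$. Having defined $u_j$, choose $t_j\in\mathcal T$ attaining
\[
a_j=\max_{t\in\mathcal T}|\ip{x_t}{u-u_j}|.
\]
Round $\ip{x_{t_j}}{u-u_j}$ towards zero to a multiple $c_j$ of $T^{-1/2}$, and put $u_{j+1}=u_j+c_jx_{t_j}$. Then $|u-u_{j+1}|^2\le|u-u_j|^2-c_j^2$ and $a_j\le|c_j|+T^{-1/2}$. Hence
\[
|u_j|\le2,\qquad \sum_jc_j^2\le1,\qquad \sum_{j<p}a_j^2\le4 .
\]
Let $\mathcal C_j$ be the set of $n\in\mathbb Z^{\mathcal T}$ with at most $j$ nonzero entries and $\sum_t|n_t|\le\sqrt{jT}$. By the Cauchy--Schwarz inequality, $u_j$ equals $u(n):=T^{-1/2}\sum_tn_tx_t$ for some $n\in\mathcal C_j$. Counting positions, signs and absolute values gives, for $1\le j\le T$,
\[
|\mathcal C_j|\le\binom Tj2^j\binom{\lfloor\sqrt{jT}\rfloor+j}j\le(eT/j)^{4j}.
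\]
Define $v_j$, $b_j$ and $v(n)$ in the same way from $v$ and the $y_t$. With
\[
Q_t(u',v')=|u'^\top Z_tv'|+p^{-1/2}\big(|Z_tv'|+|Z_t^\top u'|\big),
\]
expanding $u=u_j+(u-u_j)$ and $v=v_j+(v-v_j)$ gives, for $t\in\mathcal T$,
\begin{equation}\label{split}
|u^\top Z_tv|\le a_jb_j\zeta_t+\big(1+\sqrt p\,(a_j+b_j)\big)Q_t(u_j,v_j).
\end{equation}

\medskip\noindent\textbf{Step 2: the union bound.}
Let $\ell=\lceil11/(q/r-1)\rceil$ and $\lambda_j=8K^2(pT)^{-1/2}(eT/j)^{1/r}$ for $j\ge1$. Fix $n,n'\in\mathcal C_j$, let $J$ be the union of their supports, and condition on $(\veps_t,\veps_{t+s})_{t\in J}$. Suppose that $|u(n)|\le2$ and $|v(n')|\le2$. The variables $Q_t(u(n),v(n'))$, $t\in\mathcal T\setminus J$, are then independent. By \eqref{Lq}, their $L^q$ norms are at most $8K^2(pT)^{-1/2}$. So the probability that at least $\ell j$ of them exceed $\lambda_j$ is at most
\[
\binom T{\ell j}(eT/j)^{-\ell jq/r}\le(eT/j)^{-11j}.
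\]
Summing over $n$, $n'$ and $j<p$ gives at most $\sum_{1\le j<p}(eT/j)^{-3j}\le T^{-2}$. Outside an event of this probability, for all $u,v$ and all $j<p$, we have $Q_t(u_j,v_j)\le\lambda_j$ for all but at most $(\ell+2)j$ indices $t\in\mathcal T$. This is also true for $j=0$, with $\lambda_0=0$.

\medskip\noindent\textbf{Step 3: summation.}
Arrange the numbers $|u^\top Z_tv|$, $t\in S$, in decreasing order. By \eqref{split} and Step~2, those in positions $(\ell+2)j+1,\dots,(\ell+2)(j+1)$ are at most
\[
a_jb_j\max_{t\in S}\zeta_t+\big(1+\sqrt p\,(a_j+b_j)\big)\lambda_j .
\]
Sum over $0\le j<p$ and use the Cauchy--Schwarz inequality:
\[
\sum_{t\in S}|u^\top Z_tv|\le(\ell+2)\Big(4\max_{t\in S}\zeta_t+5\sqrt p\,\Big(\sum_{j<p}\lambda_j^2\Big)^{1/2}\Big).
\]
Since $r>2$, we have $\sum_{j<p}\lambda_j^2\le Cd^{2/r}/T$, and the lemma follows.
\end{proof}

\subsection{Truncation and centring}

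Let $b=d^{1/q}$. Then $b\ge M$ for large $p$, and $pb=o(\sqrt{pT})$. Put $g_{t,i}=f_{t,i}\ind{|f_{t,i}|\le b}-\sqrt{pT}\,\xi_{t,i}$. We have
\[
\sqrt{pT}\,\big([Y_0]_i-\Xi_i\big)=\sum_tg_{t,i}-\sum_{t\in S_*}f_{t,i}\ind{|f_{t,i}|\le b}+\sum_{t\notin S_*}f_{t,i}\ind{|f_{t,i}|>b}=:J_1-J_2+J_3 .
\]
All the bounds below hold almost surely for large $p$, uniformly in $i\in\mathcal I$.

Since $\Pi_tf_{t,i}=f_{t,i}$, we can write $g_{t,i}=\Pi_t[f_{t,i}\ind{|f_{t,i}|>M}]-f_{t,i}\ind{|f_{t,i}|>b}$. Therefore
\[
|g_{t,i}|\le5b,\qquad \E g_{t,i}^2\le4K^{2q}M^{2-q},\qquad |\E g_{t,i}|\le K^{2q}b/d .
\]
Apply Bernstein's inequality in each class, with failure probability $e^{-p}/|\mathcal I|$ for each $i$. It gives
\[
|J_1|\le C_\eta\big(M^{1-q/2}\sqrt{pT}+pb\big).
\]
By \eqref{few}, $|J_2|\le pb$.

Finally, $\sum_tP(|f_{t,i}|>b)\le K^{2q}p$. By \eqref{chern} in each class and a union bound over $\mathcal I$, the sum $J_3$ has at most $C_\eta p$ nonzero terms. All of them have $\zeta_t\le\delta_p$. Splitting them into a bounded number of sets of size at most $p$ and applying Lemma~\ref{sparse}, we get
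\[
|J_3|\le C_\eta\sqrt{pT}\,\big(\delta_p+d^{1/r-1/2}\big)=o(\sqrt{pT}).
\]
This proves \eqref{trunc}.

\section{Justification of Corollary~\ref{cor} and Remark~\ref{ex}}\label{appC}

\subsection{Proof of Corollary~\ref{cor}}

(a) By \eqref{few} and Lemma~\ref{sparse}, $\|W\|\le C_q\zeta_{(1)}+o(1)$ almost surely. Take $c_q=1/C_q$.

\medskip
(b) Since $y_{t+s}=x_t$, we have $|x_t^\top Z_{t\pm s}y_t|\le|\tr Z_{t\pm s}|$. So, for $t\in S_*$,
\[
\|W\|\ge x_t^\top Wy_t\ge\zeta_t-2\max_a|\tr Z_a|-\Delta_t,\qquad
\Delta_t=\sum_{t'\not\sim t}|x_t^\top Z_{t'}y_t|\ind{\zeta_{t'}>\delta_p}.
\]
By \eqref{Lq}, $\max_a|\tr Z_a|\to0$ in probability. By \eqref{Lq}, \eqref{pi} and H\"older's inequality,
\[
\E(\Delta_t\mid\veps_t,\veps_{t+s})\le K^2\sqrt d\;\pi_p^{1-1/q}\longrightarrow0 .
\]
Suppose that $P(\zeta_{(1)}>x)\not\to0$ for some $x>1$. We have $\max_tP(\zeta_t>x)\to0$. So there are $c>0$ and, along a subsequence, subsets $\mathcal T$ of a single class with $c\le\sum_{t\in\mathcal T}P(\zeta_t>x)\le2c$. With probability at least $1-e^{-c}$, some $t\in\mathcal T$ has $\zeta_t>x$. Also $\E\sum_{t\in\mathcal T}\Delta_t\ind{\zeta_t>x}\to0$. Hence $\|W\|>(1+x)/2$ with probability bounded away from zero. By \eqref{norm}, $\|Y\|$ does not tend to $2$ in probability.

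\medskip
(c) Fix $\delta>0$. Let $S=\{t:\zeta_t>\delta\}$ and $\tau=T^{-c}$, where $0<cq<q/2-1$. Suppose that distinct $t,t'\in S$ satisfy $|\ip{x_t}{x_{t'}}|>\tau$ or $|\ip{y_t}{y_{t'}}|>\tau$. If $t\not\sim t'$, then $|Z_{t'}^\top x_t|$ or $|Z_{t'}y_t|$ exceeds $\delta\tau$. If $t\sim t'$, then $|\tr Z_t|$ or $|\tr Z_{t'}|$ exceeds $\delta\tau$. By \eqref{Lq} and independence, such a pair exists with probability at most
\[
C(1+\E|S|)\,T^{1-q/2}(\delta\tau)^{-q}\longrightarrow0 .
\]
Also $\tau|S|\to0$ in probability. So the Gram matrices of $(x_t)_{t\in S}$ and $(y_t)_{t\in S}$ are $I+o_P(1)$ in operator norm. It follows that $\sigma_j(W_S)=(1+o_P(1))\zeta_{(j)}\ind{\zeta_{(j)}>\delta}$, uniformly in $j$. By \eqref{few} and Lemma~\ref{sparse}, $\|W-W_S\|\le C_q\delta+o(1)$. Since $\rho$ is $1$-Lipschitz and $\rho(\theta)\ge\max(\theta,2)$,
\[
\max_{j\le p}\big|\rho(\sigma_j(W))/\rho(\zeta_{(j)})-1\big|\le C\delta+o_P(1).
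\]
Let $\delta\to0$ and use \eqref{all}.\qed

\subsection{The examples}

(i) Rosenthal's inequality gives \eqref{mom} with $q=4+\nu$. Let $\gamma=1/(4+\nu/2)$. The series $\sum_{i,t}P(|\veps_{it}|>(it)^\gamma)$ converges. So almost surely, for large $p$, all the entries of the sample are bounded by $b=(2pT)^\gamma$. Apply \eqref{chern} to the variables $b^{-2}\veps_{it}^2\ind{|\veps_{it}|\le b}$, $i\le p$, with $x=3\log T$. Almost surely, for large $p$,
\[
\max_t|\veps_t|^2\le2p+3b^2\log T=o(\sqrt{pT}).
\]

\medskip
(ii) Marginals of log-concave laws are log-concave, so \eqref{mom} holds for every $q$. By \citet{Pa}, $P(|\veps_t|>Cx)\le e^{-x}$ for $x\ge\sqrt p$. Hence $\zeta_{(1)}\le C(p+\log^2T)/\sqrt{pT}\to0$ almost surely, and Corollary~\ref{cor}(a) applies.

\medskip
(iii) Here \eqref{iso} holds, \eqref{mom} holds for $2<q<\alpha$, and $\zeta_t=(1-2/\alpha)r_tr_{t+s}/\sqrt d$. For $y\ge1$,
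\[
P(r_tr_{t+s}>y)=y^{-\alpha}(1+\alpha\log y),\qquad P\big(r_{t+s}\min(r_t,r_{t+2s})>y\big)\le2y^{-\alpha}.
\]
The first formula gives $TP(\zeta_t>x)=(1+o(1))\Lambda_px^{-\alpha}$. The criterion $\Lambda_p\to0$ now follows from parts (a) and (b) of the corollary and from independence within a class.

The total variation distance between the law of $\#\{t:\zeta_t>x\}$ and the Poisson law with the same mean is at most a constant times
\[
\sum_{t\sim t'}P(\zeta_t>x)P(\zeta_{t'}>x)+\sum_{|t-t'|=s}P(\zeta_t>x,\ \zeta_{t'}>x)
\]
\citep[Theorem~1]{AGG}. If $\Lambda_p\to\Lambda<\infty$, this is $O(1/T+1/\log d)$. So $\zeta_{(1)}$ converges in law to $\Theta$, and part (c) applies.

\medskip
(iv) Here $\zeta_t=d^{-1/2}<\delta_p$, so $W=0$. Write $\veps_t=\pm\sqrt p\,e_{i_t}$, so that $Y=d^{-1/2}\sum_t\pm e_{i_{t+1}}e_{i_t}^\top$. By the classical occupancy estimate, with probability tending to one some value occurs at least $\log p/(2\log\log p)$ times among $i_1,\dots,i_p$. The expected number of times $t$ whose pair $(i_t,i_{t+1})$ also occurs at another time is at most $d^2$. So some column of $Y$ has squared length at least
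\[
\frac1d\Big(\frac{\log p}{2\log\log p}-O_P(d^2)\Big),
\]
which tends to infinity in probability.

\begin{thebibliography}{99}

\bibitem[Arratia et al.(1989)]{AGG}
Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} \textbf{17}.

\bibitem[Bai and Silverstein(2010)]{BS}
Bai, Z. D. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.

\bibitem[Benaych-Georges and Nadakuditi(2012)]{BGN}
Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} \textbf{111}. arXiv:1103.2221.

\bibitem[Bhattacharjee and Bose(2019)]{BB}
Bhattacharjee, M. and Bose, A. (2019). Joint convergence of sample autocovariance matrices when $p/n\to0$ with application. \emph{Ann. Statist.} \textbf{47}, 3470--3503.

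\bibitem[Brailovskaya and van Handel(2024)]{BvH}
Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} \textbf{34}. arXiv:2201.05142.

\bibitem[Chatterjee(2006)]{Ch}
Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Ann. Probab.} \textbf{34}.

\bibitem[Chernozhukov et al.(2013)]{CCK}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} \textbf{41}.

\bibitem[Diaconu(2023)]{Di}
Diaconu, S. (2023). More limiting distributions for eigenvalues of Wigner matrices. \emph{Ann. Probab.} \textbf{51}.

\bibitem[Friedman et al.(1989)]{FKS}
Friedman, J., Kahn, J. and Szemer\'edi, E. (1989). On the second eigenvalue of random regular graphs. \emph{Proc. 21st ACM Symposium on Theory of Computing}.

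\bibitem[Heiny and Mikosch(2017)]{HM}
Heiny, J. and Mikosch, T. (2017). Eigenvalues and eigenvectors of heavy-tailed sample covariance matrices with general growth rates: the iid case. \emph{Stochastic Process. Appl.} \textbf{127}. arXiv:1608.06977.

\bibitem[Jin et al.(2014)]{Jin}
Jin, B., Wang, C., Bai, Z. D., Nair, K. K. and Harding, M. (2014). Limiting spectral distribution of a symmetrized auto-cross covariance matrix. \emph{Ann. Appl. Probab.} \textbf{24}.

\bibitem[Lam and Yao(2012)]{LY}
Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. \emph{Ann. Statist.} \textbf{40}.

\bibitem[Li et al.(2015)]{LPY}
Li, Z., Pan, G. and Yao, J. (2015). On singular value distribution of large-dimensional autocovariance matrices. \emph{J. Multivariate Anal.} \textbf{137}. arXiv:1402.6149.

\bibitem[Mallat and Zhang(1993)]{MZ}
Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. \emph{IEEE Trans. Signal Process.} \textbf{41}.

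\bibitem[Paouris(2006)]{Pa}
Paouris, G. (2006). Concentration of mass on convex bodies. \emph{Geom. Funct. Anal.} \textbf{16}.

\bibitem[R\"ollin(2013)]{Ro}
R\"ollin, A. (2013). Stein's method in high dimensions with applications. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{49}.

\bibitem[Tikhomirov(2018)]{Tik}
Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.} arXiv:1606.03557.

\bibitem[Tropp(2012)]{Tr12}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} \textbf{12}.

\bibitem[Tropp(2026)]{Tr26}
Tropp, J. A. (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

\bibitem[Vitale(2000)]{Vi}
Vitale, R. A. (2000). Some comparisons for Gaussian processes. \emph{Proc. Amer. Math. Soc.} \textbf{128}.

\bibitem[C. Wang et al.(2015)]{WJ}
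Wang, C., Jin, B., Bai, Z. D., Nair, K. K. and Harding, M. (2015). Strong limit of the extreme eigenvalues of a symmetrized auto-cross covariance matrix. \emph{Ann. Appl. Probab.} \textbf{25}. arXiv:1312.2277.

\bibitem[L. Wang et al.(2017)]{WAP}
Wang, L., Aue, A. and Paul, D. (2017). Spectral analysis of sample autocovariance matrices of a class of linear time series in moderately high dimensions. \emph{Bernoulli} \textbf{23}, 2181--2209.

\bibitem[Wang and Yao(2015)]{WY15}
Wang, Q. and Yao, J. (2015). On singular values distribution of a large auto-covariance matrix in the ultra-dimensional regime. arXiv:1501.06641.

\bibitem[Wang and Yao(2016)]{WY16}
Wang, Q. and Yao, J. (2016). Moment approach for singular values distribution of a large auto-covariance matrix. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{52}. arXiv:1410.0752.

\bibitem[Yaskov(2016)]{Ya}
Yaskov, P. (2016). Necessary and sufficient conditions for the Marchenko--Pastur theorem. \emph{Electron. Commun. Probab.} \textbf{21}.

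\end{thebibliography}

\end{document}
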